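\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varphi}

\begin{document}

\begin{frontmatter}

\title{Best lower bound on the probability of a visit count exceeding its expectation, for reversible Markov chains with nonnegative spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ count the visits to a state of stationary probability $p<1$ among $n$ consecutive observations of a stationary irreducible reversible Markov chain with nonnegative spectrum and spectral gap $\ga$. We prove that $\P(X>\E X)\ge1/4$ if $\ga np\ge c_*=0.5631\dots$. If $\ga\ge c_*$, then $\ga np\ge\ln(4/3)$ suffices. None of these constants can be improved. Pinelis's theorem on the binomial distribution is the case $\ga=1$. The result follows from a bound in terms of $\P(X=0)$ alone, valid for stationary renewal sequences whose gaps have a decreasing failure rate.
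\end{abstract}

\end{frontmatter}

\section{Summary and discussion}\label{intro}

\begin{theorem}\label{th:chain}
Let $\xi_0,\xi_1,\dots$ be a stationary irreducible reversible Markov chain on a finite or countable set, with stationary distribution $\pi$. Suppose that its transition operator on $L^2(\pi)$ has nonnegative spectrum, and let $\ga\in[0,1]$ be the spectral gap. For a state $x$ with $p:=\pi(x)<1$ and an integer $n\ge1$, put
\begin{equation*}
X:=\#\{i\colon 0\le i<n,\ \xi_i=x\},\qquad \tau:=1+\min\{i\ge0\colon\xi_i=x\}.
\end{equation*}
Let $c:=\ln(4/3)$, and let $c_*=0.5631\dots$ be the root of $(1+c_*^2)e^{-c_*}=3/4$. Then
\begin{equation}\label{eq:main}
\P(X>\E X)\ge1/4
\end{equation}
under any one of the following conditions:
\begin{enumerate}[(a)]
\item $\ga np\ge c$ and $\ga\ge c_*$;
\item $\ga np\ge c_*$;
\item $n\ge c_*\E\tau$.
\end{enumerate}
Under these conditions, \eqref{eq:main} is strict unless $n=2$, $p=1/2$, and the events $\{\xi_i=x\}$ are independent.

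The constants are optimal, already for two-state chains. In (a), there is no $\ga$ for which $c$ can be decreased, and there is no $\ga\in(0,c_*)$ for which $\ga np\ge c$ is sufficient. The constant $c_*$ cannot be decreased in (b) or in (c).
\end{theorem}

Behind Theorem~\ref{th:chain} is a bound that needs neither the Markov property nor a condition on $n$. Let $T,T_1,T_2,\dots$ be iid random variables (r.v.'s) with values in $\{1,2,\dots\}$ and mean $1/p$, where $0<p<1$, and put $r_j:=\P(T>j)$. Let $T_0$ be independent of them, with $\P(T_0=j)=pr_j$ for $j\ge0$. The points $T_0,\ T_0+T_1,\ T_0+T_1+T_2,\dots$ form a \emph{stationary renewal sequence}, which contains each nonnegative integer with probability $p$. Its gaps have a \emph{decreasing failure rate} (DFR) if $r_j^2\le r_{j-1}r_{j+1}$ for all $j\ge1$.

\begin{theorem}\label{th:ren}
Let $X$ be the number of points in $\{0,\dots,n-1\}$ of a stationary renewal sequence with DFR gaps and $0<p<1$. Write $\P(X=0)=e^{-s}$. Then
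\begin{equation}\label{eq:ren}
\P(X>\E X)\ge\min\big(\tfrac14,\vp(s)\big),\quad\text{where}\quad\vp(s):=1-(1+s^2)e^{-s}.
\end{equation}
The inequality is strict unless $n=2$ and the gaps are geometric with $p=1/2$. For each $s\in(0,c_*]$, the infimum of $\P(X>\E X)$ over all $n$ and all such sequences with $\P(X=0)=e^{-s}$ equals $\vp(s)$.
\end{theorem}

Since $\vp'(s)=(1-s)^2e^{-s}$, the function $\vp$ is strictly increasing, and $\vp(c_*)=1/4$. Thus \eqref{eq:main} holds whenever $\P(X>0)\ge1-e^{-c_*}=0.4305\dots$. For instance, start a lazy random walk on any finite connected graph with at least two vertices from its stationary distribution. If a vertex is seen in $n$ observations with probability at least $0.431$, then it is seen more often than expected with probability at least $1/4$.

Both theorems are proved in Section~\ref{proofs}. When $1\le\E X<2$, we compare the sequence with a two-state chain by majorization; this is where $\vp$ arises. When $\E X\ge2$, we use the log-concavity of $\E(X-j)_+$ in $j$.

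For a binomial r.v.\ $X$ with parameters $n$ and $p$, Greenberg and Mohri \cite{GM} proved that $\P(X\ge\E X)>1/4$ for $p>1/n$. Doerr \cite{Doerr} obtained \eqref{eq:main} for $0.29/n\le p<1$, and Pinelis \cite[Theorem~1]{Pin} replaced $0.29$ by the optimal constant $c$ and found the case of equality. Related binomial bounds are in \cite{PR,Wik}. Theorems~\ref{th:chain} and~\ref{th:ren} go beyond \cite{Pin} in the following respects.
\begin{enumerate}[(i)]
\item Independent trials are the case $\ga=1$, where condition (a) becomes that of \cite{Pin}. With $n$ replaced by $\ga n$, the constants $1/4$ and $c$ survive for $\ga\ge c_*$, and this is the exact range.
\item At the price of replacing $c$ by $c_*<2c$, the bound $1/4$ holds however small the spectral gap is. Condition (c) does not require a spectral gap at all. The spectrum is nonnegative for all lazy reversible chains, for reversible continuous-time chains observed at equally spaced times, and for heat-bath chains \cite{DGU}.
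\item When the sample is too short for the bound $1/4$, that is, for $s<c_*$, Theorem~\ref{th:ren} gives the exact lower bound at each value of $\P(X=0)$.
\end{enumerate}
The gain is thus in the hypothesis of independence, the binomial statement being already sharp. For an individual $\ga\in(0,c_*)$, the best threshold for $\ga np$ lies between $c$ and $c_*$; we do not determine it.

Recently, Liu \cite{Liu} proved that a positively weighted sum of iid Bernoulli r.v.'s with parameter $p\le1/3$ reaches its mean with probability at least $p$. The work closest to the present note is that of Ai, Karagiannis, Ku\v{z}elka and Pelekis \cite{AKKP}. They obtain \eqref{eq:main} for an integer-valued $X$ if $\P(X\ge j)$ is log-concave in $j\in\mathbb Z$ and $\P(X=k+1)\ge\P(X=k)/2$ for $k=\lfloor\E X\rfloor$. They apply this to sums of independent Bernoulli r.v.'s and to hypergeometric and other classical distributions. Visit counts need not satisfy their hypotheses. Indeed, consider the stationary chain on $\{0,1\}$ with $x=1$ and
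\begin{equation}\label{eq:two}
\P(\xi_1=1\mid\xi_0=0)=\ga p,\qquad \P(\xi_1=0\mid\xi_0=1)=\ga(1-p),
\end{equation}
whose eigenvalues are $1$ and $1-\ga$. For $n=2$, $p=1/2$ and $\ga=1/4$, the values of $\P(X\ge j)$ at $j=0,1,2$ are $1,\frac9{16},\frac7{16}$, which is not a log-concave sequence. We do borrow one step from \cite{AKKP}, as indicated in the proof. The chains \eqref{eq:two} are asymptotically extremal here; they play a similar role in the upper tail bounds of Le\'on and Perron \cite{LP}.

Three examples explain the assumptions of Theorem~\ref{th:chain}.
\begin{itemize}
\item \emph{A negative eigenvalue, however small, can destroy \eqref{eq:main}.} In \eqref{eq:two}, take $n=2$, $p=1/2$ and $\ga\in(1,2)$. Then $\P(X>\E X)=(2-\ga)/4<1/4$.
\item \emph{The state $x$ cannot be replaced by a set.} Run the chain \eqref{eq:two} with $p=\varepsilon$ and $\ga=C/n$ alongside independent tosses of a fair coin. The pair is reversible, with nonnegative spectrum and gap $C/n$. Let $X$ count the times at which the chain is at $1$ or the coin shows heads. Then $\E X=n(1+\varepsilon)/2$, so $\ga\E X>C/2$. The chain visits $1$ with probability at most $(1+C)\varepsilon$. By the law of large numbers, $\limsup_n\P(X>\E X)\le(1+C)\varepsilon$, which is arbitrarily small for any given $C$.
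\item \emph{Laziness cannot replace reversibility.} On a cycle of $n$ states, let the chain move one step clockwise with probability $0.45$ and otherwise stay. Then $\E X=1$ and $\E\tau\sim n/0.9$, so (c) holds for large $n$. Yet $\P(X>1)\to0.45\cdot0.55<1/4$.
\end{itemize}

In continuous time, reversibility can be dropped. The following complement is proved in the appendix, using the recently established inequality of Feige \cite{Fu,NW}.

\begin{proposition}\label{prop:cont}
Let $L$ be the time spent in a given state, during a given time interval, by a stationary irreducible continuous-time Markov chain on a finite set of at least two states. Put $\rho:=\P(L>0)$. Then
\begin{equation*}
\P(L>\E L)\ge\min\big(\tfrac14,\rho e^{-\rho}\big).
\end{equation*}
In particular, $\P(L>\E L)\ge1/4$ if $\rho\ge\rho_*$, where $\rho_*=0.3574\dots$ solves $\rho_*e^{-\rho_*}=1/4$. The constant $\rho_*$ cannot be decreased.
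\end{proposition}

\section{Proofs}\label{proofs}

Throughout, $q:=1-p$, and $B_{n,p}$ is a binomial r.v.\ with parameters $n$ and $p$. Until the proof of Theorem~\ref{th:chain}, we work in the setting of Theorem~\ref{th:ren}. Put
\begin{gather*}
f_i:=\P(T=i),\qquad S_j:=T_1+\dots+T_j,\qquad M_j:=\E(X-j)_+,\\
R_j:=\P(T_0\ge j)=p\sum_{i\ge j}r_i=p\E(T-j)_+ .
\end{gather*}
Then $\P(X=0)=R_n$ and $\P(X>j)=M_j-M_{j+1}$.

Since $p<1$, we have $r_1>0$, and so all the $r_j$ are positive by the DFR property. The sequence $(r_j)$ is log-convex, hence convex, so that $(f_i)_{i\ge1}$ is nonincreasing. The sequence $(R_j)$ is strictly decreasing, and it is log-convex as a sum of log-convex sequences. Since $R_0=1$ and $R_1=q$, it follows that
\begin{equation}\label{eq:R}
R_j\ge q^j\quad(j\ge0),\qquad\text{and hence}\qquad f_1=1-\frac{R_1-R_2}p\ge p.
\end{equation}
In particular, $0<s<\infty$.

The r.v.\ $(X-j)_+$ is the number of renewal points in $\{0,\dots,n-1\}$ whose $j$th successor also lies in this set. Therefore
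\begin{equation}\label{eq:M}
M_j=p\sum_{i=0}^{n-1}\P(S_j\le n-1-i)=p\E(n-S_j)_+ .
\end{equation}

The first lemma is a discrete, integrated variant of a result of Esary, Marshall and Proschan \cite{EMP} on cumulative damage.

\begin{lemma}\label{lem:lc}
The ratio $M_{j+1}/M_j$ is nonincreasing in $j\in\{0,\dots,n-1\}$.
\end{lemma}

\begin{proof}
For integers $m$, let $h_j(m):=\E(m-S_j)_+$. This function is nondecreasing in $m$ and is positive exactly for $m>j$. Also, $h_{j+1}(m)=\sum_{i\ge1}f_ih_j(m-i)$.

Suppose that $h_j$ is log-concave on $\{m>j\}$, as is true for $j=0$. Then, for each $i\ge1$, the ratio $h_j(m-i)/h_j(m)$ is nondecreasing in $m>j$. Hence
\begin{equation}\label{eq:ratio}
\frac{h_{j+1}(m)}{h_j(m)}=\sum_{i\ge1}f_i\,\frac{h_j(m-i)}{h_j(m)}
\end{equation}
is nondecreasing in $m>j$, whereas the nonnegative quantity
\begin{equation*}
\frac{h_{j+1}(m+1)-h_{j+1}(m)}{h_j(m)}=f_1-\sum_{i\ge1}(f_i-f_{i+1})\,\frac{h_j(m-i)}{h_j(m)}
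\end{equation*}
is nonincreasing. Dividing the latter by \eqref{eq:ratio}, we see that $h_{j+1}(m+1)/h_{j+1}(m)$ is nonincreasing in $m>j+1$. By induction, every $h_j$ is log-concave, and \eqref{eq:ratio} is nondecreasing in $m$ for every $j$.

By \eqref{eq:M}, for $j<n$ we thus have $h_{j+1}(m)\le(M_{j+1}/M_j)\,h_j(m)$ for all $m\le n$. Take $m=n-i$, multiply by $pf_i$, and sum over $i\ge1$. This gives $M_{j+2}\le M_{j+1}^2/M_j$.
\end{proof}

\begin{lemma}\label{lem:cx}
For all $j\ge0$, we have $M_j\ge\E(B_{n,p}-j)_+$. If $n\ge5$ and $k:=\lfloor np\rfloor$ satisfies $2\le k\le n-2$, then $M_k>0.41$ and $M_{k-1}>1.07$.
\end{lemma}

\begin{proof}
Let $T'$ be geometric on $\{1,2,\dots\}$ with mean $1/p$. By \eqref{eq:R}, $\E(T-j)_+\ge q^j/p=\E(T'-j)_+$ for all $j\ge0$, so $T$ dominates $T'$ in the convex order. This order is preserved by sums of independent r.v.'s, and geometric gaps yield a binomial count. So the first claim follows from \eqref{eq:M}.

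By Hoeffding's theorem \cite[Theorem~3]{Hoeff}, if $Y$ is a sum of $n$ independent Bernoulli r.v.'s with $\E Y=k$, then $\E g(Y)\le\E g(B_{n,k/n})$ for all convex $g$. Since $p\ge k/n$, we get $M_j\ge\E(Y-j)_+$. Using some constant summands, take $Y=k-2+B_{5,2/5}$ if $n-k\ge3$, and $Y=k-3+B_{5,3/5}$ if $n-k=2$. In both cases $\E(Y-k)_+=0.41472$. The value of $\E(Y-k+1)_+$ is $1.07776$ in the first case and $1.09728$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ren}]
Put $\mu:=\E X=np$, $k:=\lfloor\mu\rfloor$ and $\rho:=1-e^{-s}$. Then $0\le k\le n-1$ and $\P(X>\E X)=\P(X>k)$. The following five cases are exhaustive.

\medskip
\emph{Case 1: $k=0$.} Here $\P(X>k)=1-e^{-s}>\vp(s)$.

\medskip
\emph{Case 2: $k=n-1\ge1$.} By \eqref{eq:R},
\begin{equation*}
\P(X>k)=pf_1^{\,n-1}\ge p^n\ge(1-1/n)^n\ge1/4 .
\end{equation*}
Equality throughout requires $n=2$ and $p=f_1=1/2$. In that event $r_j\ge r_1^j=2^{-j}$ and $\sum_jr_j=2$, so the gaps are geometric.

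\medskip
\emph{Case 3: $k=1$ and $n\ge3$.} We have to show that
\begin{equation}\label{eq:goal}
\P(X\le1)<\max\big(\tfrac34,(1+s^2)e^{-s}\big).
\end{equation}
Put $N:=n-1$, $t:=1/N\le1/2$ and $z:=p/q$. The inequality $np\ge1$ means that $z\ge t$. Define $y$ by $R_n=q(1+y)^{-N}$. Since $q^n\le R_n<q$, we have $0<y\le z$. Also,
\begin{equation}\label{eq:s}
s=\ln(1+z)+N\ln(1+y).
\end{equation}

Let $R'_0:=1$ and $R'_j:=q(1+y)^{1-j}$ for $1\le j\le n$. By the log-convexity of $(R_j)$, the differences $D_j:=R'_j-R_j$ are nonnegative, and $D_0=D_n=0$. For $0\le i\le N$, put $d_i:=R_i-R_{i+1}=pr_i$ and $d'_i:=R'_i-R'_{i+1}$. Then $d'_0=p$ and $d'_i=qy(1+y)^{-i}$ for $i\ge1$. As $qy\le p$, both $(d_i)$ and $(d'_i)$ are nonincreasing. So $v_i:=d_{N-i}+d'_{N-i}$ is nondecreasing in $i$, and summation by parts gives
\begin{equation*}
\sum_{i=0}^N(d_id_{N-i}-d'_id'_{N-i})=\sum_{i=0}^N(d_i-d'_i)v_i=\sum_{j=1}^ND_j(v_{j-1}-v_j)\le0 .
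\end{equation*}
Since $\P(X=1)=\sum_{i=0}^N\P(T_0=i)\,r_{N-i}=p^{-1}\sum_{i=0}^Nd_id_{N-i}$, we conclude that
\begin{equation}\label{eq:Q}
\P(X\le1)\le e^{-s}\Big(1+2y+(N-1)\frac{y^2}z\Big).
\end{equation}

We will use the following special case of \cite[Theorem~1]{Pin}:
\begin{equation}\label{eq:bin}
\P(B_{n,1/n}\le1)<3/4\quad\text{for } n\ge3 .
\end{equation}
Suppose first that $y\ge t$. By \eqref{eq:s}, the right side of \eqref{eq:Q} is decreasing in $z$ for fixed $y$. So it is at most its value at $z=y$, which is
\begin{equation*}
(1+y)^{-n}(1+ny)=\P(B_{n,y/(1+y)}\le1)\le\P(B_{n,1/n}\le1)<3/4 .
\end{equation*}

Now suppose that $y=tu$ with $0<u<1$. Put
\begin{equation*}
w(u):=2tu+(1-t)u^2,\qquad s_0(u):=\ln(1+t)+t^{-1}\ln(1+tu).
\end{equation*}
Since $z\ge t$, relations \eqref{eq:s} and \eqref{eq:Q} yield $s\ge s_0(u)$ and
\begin{equation}\label{eq:Q0}
\P(X\le1)\le e^{-s}\big(1+w(u)\big)\le Q(u):=e^{-s_0(u)}\big(1+w(u)\big).
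\end{equation}

Let $u\le3/5$. The inequality $\ln(1+a)\ge a-a^2/2$ for $a\ge0$ gives $s_0(u)\ge u+tb$, where $b:=1-t/2-u^2/2\ge0.57$. Hence
\begin{equation*}
\frac{s_0(u)^2-w(u)}t\ge u^2(1-u)-t(u-b^2).
\end{equation*}
The right side is positive if $u\le b^2$. If $u>b^2$, it is at least $0.4u^2-0.5u+0.16$, because $t\le1/2$ and $b^2>0.32$; this quadratic has a negative discriminant, so it is positive too. Thus
\begin{equation}\label{eq:w}
w(u)<s_0(u)^2\quad\text{for }0<u\le3/5,
\end{equation}
and \eqref{eq:goal} follows from the first inequality in \eqref{eq:Q0}.

Finally, let $3/5<u<1$. The derivative $Q'(u)$ has the sign of
\begin{equation*}
(1+tu)w'(u)-1-w(u)=(2t-1)+2(1-t)^2u-(1-t)(1-2t)u^2 .
\end{equation*}
This expression is concave in $u$ and equals $t>0$ at $u=1$. So, on $[0,1]$, it can change sign only from $-$ to $+$, whence $Q(u)\le\max(Q(3/5),Q(1))$. By \eqref{eq:w} and the inequality $s_0(3/5)>3/5$,
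\begin{equation*}
Q(3/5)<1-\vp\big(s_0(3/5)\big)<1-\vp(3/5)=0.746\ldots<3/4 .
\end{equation*}
Also, $Q(1)=\P(B_{n,1/n}\le1)<3/4$ by \eqref{eq:bin}. This proves \eqref{eq:goal}.

\medskip
\emph{Case 4: $k=2$ and $n=4$.} Here $p\ge1/2$, so $M_2\ge3/8$ by Lemma~\ref{lem:cx}. By \eqref{eq:M}, $M_2\ge2pf_1^2\ge f_1^2$ and $M_3=pf_1^3\le M_2f_1/2$. Therefore
\begin{equation*}
\P(X>2)=M_2-M_3\ge\max\big(\tfrac38,f_1^2\big)(1-f_1/2).
\end{equation*}
This is at least $33/128$ if $f_1\le5/8$, and at least $275/1024$ if $5/8\le f_1\le1$. Both numbers exceed $1/4$.

\medskip
\emph{Case 5: $2\le k\le n-2$ and $n\ge5$.} Let $\theta:=M_k/M_{k-1}$. By Lemma~\ref{lem:lc}, $M_{k+1}\le\theta M_k$ and $M_k\ge\theta^iM_{k-i}$. Hence
\begin{equation}\label{eq:theta}
\P(X>k)\ge M_{k-i}\,\theta^i(1-\theta)\quad\text{for } i=0,\dots,k.
\end{equation}
If $\theta\le0.38$, take $i=0$; Lemma~\ref{lem:cx} gives $\P(X>k)>0.41\cdot0.62>1/4$. If $0.38<\theta\le1/2$, take $i=1$; the same lemma gives $\P(X>k)>1.07\cdot0.38\cdot0.62>1/4$.

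If $1/2<\theta\le k/(k+1)$, we argue as in the proof of \cite[Theorem~2]{AKKP}, with the $M_j$ in place of the tail probabilities. Choose $i\in\{2,\dots,k\}$ with $(i-1)/i<\theta\le i/(i+1)$. We have $M_{k-i}\ge\mu-(k-i)\ge i$, and $\theta^i(1-\theta)$ is strictly increasing on $[0,i/(i+1)]$. So \eqref{eq:theta} gives $\P(X>k)>(1-1/i)^i\ge1/4$.

It remains to consider $\theta>k/(k+1)$. Since $M_0=\mu$ and $M_1=\mu-\rho$, Lemma~\ref{lem:lc} shows that $\theta\le1-\rho/\mu$. The function $\theta^k(1-\theta)$ is decreasing on $[k/(k+1),1]$. Thus \eqref{eq:theta} with $i=k$ yields
\begin{equation*}
\P(X>k)\ge\rho(1-\rho/\mu)^k\ge\rho(1-\rho/k)^k\ge\rho(1-\rho/2)^2 .
\end{equation*}
If $s>1$, then $1/2<\rho<1$, and so
\begin{equation*}
\rho(1-\rho/2)^2-\tfrac14=\tfrac14(1-\rho)(3\rho-1-\rho^2)>0 .
\end{equation*}
If $s\le1$, then $\rho\ge s/2>s^2/3$. Using the inequality $\sinh a\le ae^{a^2/6}$ for $a\ge0$, we obtain
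\begin{equation*}
\rho-\vp(s)=s^2e^{-s}=\rho^2\Big(\frac{s/2}{\sinh(s/2)}\Big)^2\ge\rho^2\Big(1-\frac{s^2}{12}\Big)>\rho^2\Big(1-\frac\rho4\Big),
\end{equation*}
that is, $\rho(1-\rho/2)^2>\vp(s)$.

\medskip
This proves \eqref{eq:ren} and the assertion about strictness. For the sharpness, consider the chain \eqref{eq:two} with $\ga\in(0,1]$. Its visits to $1$ form a stationary renewal sequence with $r_j=\ga q(1-\ga p)^{j-1}$ for $j\ge1$. The gaps are DFR, because $\ga q\le1-\ga p$. For $n\ge3$,
\begin{align*}
\P(X=0)&=q(1-\ga p)^{n-1},\\
\P(X=1)&=2p\ga q(1-\ga p)^{n-2}+(n-2)p\ga^2q^2(1-\ga p)^{n-3}.
\end{align*}
So, if $p=\mu/n$ with $\mu$ fixed and $n\to\infty$, then, uniformly in $\ga\in(0,1]$,
\begin{equation}\label{eq:lim}
\P(X=0)\to e^{-\ga\mu},\qquad \P(X\ge2)\to1-(1+\ga^2\mu)e^{-\ga\mu}.
\end{equation}
Given $s\in(0,c_*]$, take $\mu=1$. For large $n$ there is $\ga=\ga_n\in(0,1)$ with $\P(X=0)=e^{-s}$, and $\ga_n\to s$. Then $\P(X>\E X)=\P(X\ge2)\to\vp(s)$.
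\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
The times of the visits to $x$ form a stationary renewal sequence. Indeed, the gaps are iid with mean $1/p$ and are independent of $T_0=\tau-1$, and $\P(T_0=j)=pr_j$ by time reversal.

The DFR property follows from the classical complete monotonicity of hitting times (see \cite{Keil} and \cite[Chapter~3]{AF}); here are the details. Let $K$ be the transition operator, let $\Pi$ be multiplication by the indicator of the complement of $\{x\}$, and let $A:=K^{1/2}\Pi K^{1/2}$. Then $A$ is self-adjoint on $L^2(\pi)$ and $0\le A\le I$. Since $K^{1/2}1=1$,
\begin{equation*}
R_j=\P(\xi_0\ne x,\dots,\xi_{j-1}\ne x)=\langle1,A^j1\rangle=\int_{[0,1]}\lambda^j\,\nu(d\lambda)\qquad(j\ge0)
\end{equation*}
for a probability measure $\nu$. Hence $pr_j=\int\lambda^j(1-\lambda)\,\nu(d\lambda)$, which is log-convex in $j$ by the Cauchy--Schwarz inequality. So Theorem~\ref{th:ren} applies. It gives \eqref{eq:main}, with the stated strictness, whenever $s\ge c_*$.

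If $g\in L^2(\pi)$ vanishes at $x$, then $\langle g,1\rangle^2\le q\|g\|^2$, and so
\begin{equation*}
\langle g,Kg\rangle\le(1-\ga)\|g\|^2+\ga\langle g,1\rangle^2\le(1-\ga p)\|g\|^2 .
\end{equation*}
Thus $\|A\|=\|\Pi K\Pi\|\le1-\ga p$ and $R_n\le(1-\ga p)^n$, whence $s>\ga np$ if $\ga>0$. This settles (b). Under (a), either $np\ge1$, in which case (b) holds, or $np<1$, in which case $\P(X>\E X)=1-e^{-s}>1-e^{-c}=1/4$.

For (c), we use a discrete form of a bound of Barlow and Marshall \cite{BM}. Suppose that $s<c_*$, and let $\kappa:=R_{n+1}/R_n<1$. By log-convexity, $R_j\ge R_n\kappa^{j-n}$ for all $j\ge0$, and $\kappa\ge e^{-s/n}$. Moreover, $e^{-s/n}>n/(n+1)$, since $s<\ln2$. As $\kappa^n(1-\kappa)$ is decreasing on $[n/(n+1),1]$, we get
\begin{equation*}
\E\tau=\sum_{j\ge0}R_j\ge\frac{e^{-s}}{\kappa^n(1-\kappa)}\ge\frac1{1-e^{-s/n}}>\frac ns>\frac n{c_*}.
\end{equation*}
So (c) implies $s\ge c_*$.

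For the optimality, use the chain \eqref{eq:two} with $p=\mu/n$ and $n\to\infty$, together with \eqref{eq:lim}.
\begin{itemize}
\item For any $\ga\in(0,1]$ and $0<\mu<c/\ga$, we have $\P(X>\E X)\le\P(X>0)\to1-e^{-\ga\mu}<1/4$. So $c$ cannot be decreased.
\item For $\ga\in(0,c_*)$ and $\mu=1$, we have $\P(X>\E X)\to\vp(\ga)<1/4$. Here $\ga np=\ga$, and $n/\E\tau\to\ga$ because $\E\tau=1+q/(\ga p)$. So $c_*$ cannot be decreased in (b) or (c), and $\ga np\ge c$ is not sufficient when $c\le\ga<c_*$.
\item For $\ga\in(0,c)$ and $\mu=c/\ga>1$, we have $\P(X>\E X)\le\P(X\ge2)\to1-\frac34(1+\ga c)<1/4$. So $\ga np\ge c$ is not sufficient for these $\ga$ either.\qedhere
\end{itemize}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKKP}
J.~Ai, V.~Karagiannis, O.~Ku\v{z}elka, C.~Pelekis, On the probability that a discrete IFR random variable exceeds its mean, arXiv:2610.24726 (2026).

\bibitem{AF}
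D.~Aldous, J.~A. Fill, Reversible Markov Chains and Random Walks on Graphs, unfinished monograph, 2002.

\bibitem{BM}
R.~E. Barlow, A.~W. Marshall, Bounds for distributions with monotone hazard rate,~I, Ann. Math. Statist. 35 (1964) 1234--1257.

\bibitem{Doerr}
B.~Doerr, An elementary analysis of the probability that a binomial random variable exceeds its expectation, Statist. Probab. Lett. 139 (2018) 67--74.

\bibitem{DGU}
M.~Dyer, C.~Greenhill, M.~Ullrich, Structure and eigenvalues of heat-bath Markov chains, Linear Algebra Appl. 454 (2014) 57--71.

\bibitem{EMP}
J.~D. Esary, A.~W. Marshall, F.~Proschan, Shock models and wear processes, Ann. Probab. 1 (1973) 627--649.

\bibitem{Finner}
H.~Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893--1901.

\bibitem{Fu}
W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang, Z.~Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980 (2026).

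\bibitem{GM}
S.~Greenberg, M.~Mohri, Tight lower bound on the probability of a binomial exceeding its expectation, Statist. Probab. Lett. 86 (2014) 91--98.

\bibitem{Hoeff}
W.~Hoeffding, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 27 (1956) 713--721.

\bibitem{Keil}
J.~Keilson, Markov Chain Models: Rarity and Exponentiality, Springer, New York, 1979.

\bibitem{LP}
C.~A. Le\'on, F.~Perron, Optimal Hoeffding bounds for discrete reversible Markov chains, Ann. Appl. Probab. 14 (2004) 958--970.

\bibitem{Liu}
S.~Liu, A sharp bound for weighted Bernoulli sums at their means, arXiv:2612.17934 (2026).

\bibitem{NW}
Z.~Nie, J.~Wei, On Feige's conjecture, arXiv:2607.24528 (2026).

\bibitem{PR}
C.~Pelekis, J.~Ramon, A lower bound on the probability that a binomial random variable is exceeding its mean, Statist. Probab. Lett. 119 (2016) 305--309.

\bibitem{Pin}
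I.~Pinelis, Best lower bound on the probability of a binomial exceeding its expectation, Statist. Probab. Lett. 179 (2021) 109224.

\bibitem{Wik}
T.~Wiklund, Another look at binomial and related distributions exceeding values close to their centre, arXiv:2308.05435 (2023).

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Rescale time so that the interval is $[0,1]$. Let $x$ be the given state and $p\in(0,1)$ its stationary probability, so that $\E L=p$. For the chain started at $x$, let $\sigma_\ell$ be the moment at which the time spent in $x$ first exceeds $\ell$. Then $(\sigma_\ell-\ell)_{\ell\ge0}$ is a compound Poisson process. Its jumps are the durations of the excursions from $x$, which have a density, and $\E\sigma_\ell=\ell/p$. Put $H(\ell):=\E(1-\sigma_\ell)_+$. As in \eqref{eq:M},
\begin{equation*}
\E(L-\ell)_+=p\int_0^1\P(\sigma_\ell<1-t)\,dt=pH(\ell).
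\end{equation*}
Hence $\P(L>\ell)=-pH'(\ell)$, where $H'$ is the right derivative. We bound $\P(L>p)$ in two ways in terms of $h:=H(p)\in(0,1)$.

First, we show that $H(\ell)^{1/\ell}$ is nonincreasing in $\ell>0$; the analogous property of distribution functions is in \cite{EMP}. If $y_1,\dots,y_{m+1}\ge0$ have sum $S<1$, then
\begin{equation*}
\prod_{i=1}^{m+1}(1-S+y_i)\ge(1-S)^{m+1}+(1-S)^mS=(1-S)^m .
\end{equation*}
So $(1-S)_+\le\prod_i(1-S+y_i)_+^{1/m}$ for all $y_i\ge0$. The Loomis--Whitney inequality for product measures \cite{Finner} states that $\E\prod_ig_i^{1/m}\le\prod_i(\E g_i)^{1/m}$, if $g_1,\dots,g_{m+1}$ are nonnegative functions of $m+1$ independent r.v.'s and $g_i$ does not depend on the $i$th of them. Applied to the increments of $\sigma$ over intervals of length $\delta$, it gives $H((m+1)\delta)\le H(m\delta)^{(m+1)/m}$. The monotonicity follows, by the continuity of $H$. Letting $\ell\downarrow0$, and then differentiating from the right at $\ell=p$, we obtain
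\begin{equation*}
h\le e^{pH'(0)}=e^{-\rho}\qquad\text{and}\qquad\P(L>p)\ge h\ln(1/h).
\end{equation*}

Second, let $\delta=p/m$. By the exchangeability of the increments of $\sigma$,
\begin{equation*}
H(p)-H(p+\delta)\ge\E\big(\sigma_{p+\delta}-\sigma_p;\ \sigma_{p+\delta}\le1\big)=\frac{\E(\sigma_{p+\delta};\ \sigma_{p+\delta}\le1)}{m+1}.
\end{equation*}
Multiplying by $m$ and letting $m\to\infty$, we get
\begin{equation*}
\P(L>p)\ge\E(\sigma_p;\ \sigma_p<1)=\P(\sigma_p<1)-h .
\end{equation*}
Feige's inequality, as proved in \cite{Fu}, states that a sum of $m$ independent nonnegative r.v.'s with mean $1$ each is less than $m+1$ with probability at least $1/e$. Since $m\sigma_p$ is such a sum, $\P(\sigma_p<1+1/m)\ge1/e$ for all $m$. The only atom of $\sigma_p$ is at $p<1$, so $\P(\sigma_p<1)\ge1/e$. Thus $\P(L>p)\ge1/e-h$.

If $h\le h_0:=1/e-1/4$, the second bound is at least $1/4$. Otherwise $h_0<h\le e^{-\rho}$. Since $h\ln(1/h)$ is concave in $h$ and $h_0\ln(1/h_0)=0.252\ldots>1/4$, the first bound is then at least $\min(1/4,\rho e^{-\rho})$.

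For the optimality, fix $\beta\in(0,\rho_*)$ and let the chain move clockwise on a cycle of $m$ states at rate $\beta m$. Then $\E L=1/m$. As $m\to\infty$, we have $\rho\to\beta$. The probability that the chain has two sojourns in $x$, or first reaches $x$ during $[1-1/m,1]$, tends to $0$. A sojourn lasts longer than $1/m$ with probability $e^{-\beta}$. Hence $\P(L>\E L)\to\beta e^{-\beta}<1/4$.
\end{proof}

\end{document}
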